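\documentclass[journal,10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\ov}{\mathbf{o}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\tv}{\mathbf{t}}
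\newcommand{\uv}{\mathbf{u}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}

\begin{document}
\title{Exact Error Exponents of the LASSO under Correlated Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the LASSO with a left-correlated Gaussian design when the number of measurements is proportional to the dimension. Its mean squared error (MSE) is known to converge in probability to a constant. We find the exact exponential rate of every deviation from that constant: the MSE satisfies a full large deviation principle, whose rate function is a min-max problem in finitely many scalars. We also obtain the joint rate function of the MSE, the support recovery rates, the element error rate and the cosine similarity. The correlation matrix may be singular and may have diverging eigenvalues. As consequences, the rate of a large error equals half the Shannon transform of the correlation matrix up to a bounded term, large errors concentrate on a vanishing fraction of the entries, and a single eigenvalue can change the rate without changing the limiting MSE.
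\end{abstract}

\section{Introduction}

Let $\yv=\Am\xv_0+\zv\in\R^m$ be noisy linear measurements of a $k$-sparse vector $\xv_0\in\R^n$. The LASSO \cite{tib96} with parameter $\lambda>0$ is the estimate
\begin{equation}\label{lasso}
\widehat\xv:=\arg\min_{\xv}\ \|\yv-\Am\xv\|_2^2+\lambda\|\xv\|_1 .
\end{equation}

For iid Gaussian designs with $m$ proportional to $n$, the limiting MSE was found by approximate message passing \cite{bm} and by the Convex Gaussian Min-max Theorem (CGMT) \cite{tah}. Alrashdi, Sifaou, Kammoun, Alouini and Al-Naffouri \cite[Theorem~1]{src} showed that, with correlated rows, the MSE converges in probability to an explicit constant $\alpha_\star$. Other work covers rotationally invariant designs \cite{gak}, a CGMT with dependent rows and columns \cite{mha}, universality under linear dependence \cite{mp}, and Gaussian fluctuations of smooth estimators \cite{louart}. These results describe typical behavior. Exponential concentration bounds for the LASSO are given in \cite{mm} and, with correlated columns, in \cite{cmw}. The bound of \cite{cmw} on a deviation of size $\epsilon$ has the form $C\epsilon^{-2}e^{-cn\epsilon^4}$, with unspecified constants.

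Less is known about exact exponents. They have been studied for the failure of noiseless $\ell_1$ recovery \cite{stojnic}, and for regularized regression by statistical mechanics methods \cite{bccv}. The closest rigorous work is by Asgari, Montanari and Saeed \cite{ams}, following \cite{mbb}. For smooth losses and penalties and iid rows, they use the Kac--Rice formula to bound the expected number of suitably nondegenerate local minima from above. They do not prove a matching lower bound. We know of no earlier large deviation principle for the error of the LASSO in this regime, even for iid designs.

This paper proves such a principle in the model of \cite{src}, with matching upper and lower bounds, for all the performance metrics studied there. The rate function of the MSE vanishes only at $\alpha_\star$, so the limit theorem of \cite{src} follows with almost sure convergence. We take from \cite{ams} the idea of applying the Kac--Rice formula to a lifted Gaussian field, and from Zhou \cite{zhou} the idea of studying the estimate together with its subgradient. The lower bound is possible because the expected determinant in that formula can be bounded on both sides by elementary symmetric polynomials in the eigenvalues of the correlation matrix.

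\section{Problem Formulation}

\subsection{System Model}

As in \cite{src}, let $\Am=\bSig^{1/2}\mathbf H$. Here $\mathbf H\in\R^{m\times n}$ has iid $\mathcal N(0,1/n)$ entries, and $\bSig\succeq0$ is deterministic with eigenvalues $\gamma_1\le\dots\le\gamma_m$. The noise $\zv\sim\mathcal N(0,\sigma^2\Id)$ is independent of $\mathbf H$. We assume the following as $n\to\infty$.
\begin{itemize}
\item[(A1)] $m/n\to\delta\in(0,\infty)$, and $\sigma,\lambda>0$ are fixed.
\item[(A2)] The signal is deterministic. The empirical law of its entries converges, weakly and in second moment, to the law of a variable $X_0$ with $\E X_0^2<\infty$. Also $k/n\to\kappa=\Pp(X_0\ne0)\in(0,1)$.
\item[(A3)] $\tr\bSig=O(m)$. The empirical law of the $\gamma_j$ converges weakly to a law $\rho$ with $\delta_+:=\delta\rho((0,\infty))>0$. The set $\{\gamma_1,\dots,\gamma_m\}$ converges to a compact set $\cK$ in the Hausdorff distance of the compact space $[0,\infty]$.
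\end{itemize}
Given the trace bound, which is the hypothesis of \cite{src}, both convergences in (A3) hold along subsequences. The set $\cK$ contains the support of $\rho$ and records outliers. If the nonzero entries of the signal are iid with finite second moment, our results hold conditionally on almost every signal.

\subsection{Performance Metrics}

We use the metrics of \cite{src}, with a fixed threshold $\xi>0$.\\
\textbf{Mean squared error:} $\MSE:=\frac1n\|\widehat\xv-\xv_0\|_2^2$.\\
\textbf{Support recovery:}
\[
\Phi_{\rm on}:=\tfrac1k\#\{i:x_{0,i}\ne0,\ |\widehat x_i|\ge\xi\},\qquad
\Phi_{\rm off}:=\tfrac1{n-k}\#\{i:x_{0,i}=0,\ |\widehat x_i|\le\xi\}.
\]
\textbf{Element error rate:} $\mathrm{EER}:=2-\Phi_{\rm on}-\Phi_{\rm off}$.\\
\textbf{Cosine similarity:} $\Phi_{\cos}:=\widehat\xv^T\xv_0/(\|\widehat\xv\|_2\|\xv_0\|_2)$, taken to be $0$ if $\widehat\xv=0$.

A sequence $Y_n$ satisfies the \emph{large deviation principle} (LDP) with rate function $I\ge0$ if $I$ has compact sublevel sets and, for all Borel sets $B$,
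\[
-\inf_{\operatorname{int}B}I\le\liminf_n\tfrac1n\log\Pp(Y_n\in B)\le\limsup_n\tfrac1n\log\Pp(Y_n\in B)\le-\inf_{\overline B}I .
\]

Section~\ref{sec:main} states the results and Section~\ref{sec:ex} gives examples. The theorems are proved in Section~\ref{sec:proof} and the propositions in the Appendix.

\section{Main Results}\label{sec:main}

Put $\theta=\lambda/2$ and $\eta(t;\theta)=\operatorname{sign}(t)(|t|-\theta)_+$. Throughout, $Z\sim\mathcal N(0,1)$ is independent of $X_0$. The correlation matrix enters through
\begin{align}
L(\mu)&:=\delta\int\log(1+\mu\gamma)\,d\rho(\gamma),\qquad
\Delta(d):=d\log d-d+\inf_{\mu>0}\{L(\mu)-d\log\mu\},\label{Delta}\\
J(p,q)&:=\frac12\sup_{a\in\mathcal A}\Big\{\delta\int\log P_a\,d\rho-a_1p-a_2q\Big\},\qquad P_a(\gamma):=1+a_1\gamma+a_2\gamma^2 .\label{J}
\end{align}
Here $L$ is the Shannon transform of $\bSig$ per signal entry. The set $\mathcal A$ consists of all $a\in\R^2$ for which $P_a(\gamma)/(1+\gamma)^2$, read as $a_2$ at $\gamma=\infty$, is positive on $\cK$. For $p,q>0$ and $\alpha\ge0$ let
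\begin{equation}\label{F}
F(\alpha,c,v,p,q):=\frac12\log(2\pi b)+\frac v{2b}+\frac{qc^2}{2\sigma^2pb}+\frac{2c+\alpha p}{2\sigma^2},\qquad b:=\sigma^2p+\alpha q .
\end{equation}
The signal and the penalty enter through
\begin{align*}
\cH(\alpha,c,v,d)&:=\inf_{\tau\in\R^4,\ \tau_1>0}\big\{\tau_1\alpha+\tau_2c+\tau_3v+\tau_4d+\E\log\mathcal Z_\tau(X_0)\big\},\\
\mathcal Z_\tau(x_0)&:=e^{-\tau_1x_0^2}\int_{-\theta}^{\theta}e^{\tau_2x_0u-\tau_3u^2}du+e^{-\tau_3\theta^2-\tau_4}\sum_{\pm}\int_{\pm x_0}^\infty e^{-\tau_1w^2-\tau_2\theta w}dw .
\end{align*}

\begin{theorem}[Error exponent of the MSE]\label{th1}
Assume (A1)--(A3).

(a) The MSE satisfies the LDP on $[0,\infty)$ with rate function
\begin{equation}\label{I}
I(\alpha)=\inf_{\substack{c\in\R,\ v\ge0,\ d\in[0,1]\\ p,q>0}}\big\{F(\alpha,c,v,p,q)+J(p,q)-\Delta(d)-\cH(\alpha,c,v,d)\big\}.
\end{equation}

(b) Let $\alpha_{\min}=\inf\{\alpha:I(\alpha)<\infty\}$. On $(\alpha_{\min},\infty)$ the function $I$ is finite and continuous, and
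\[
\lim_n\tfrac1n\log\Pp(\MSE\ge\alpha)=-\min_{\alpha'\ge\alpha}I(\alpha'),\qquad
\lim_n\tfrac1n\log\Pp(\MSE\le\alpha)=-\min_{\alpha'\le\alpha}I(\alpha').
\]

(c) $I$ has exactly one zero $\alpha_\star$. It is given by the unique positive solution $(\alpha,\mu,\zeta,b)$ of
\begin{equation}\label{fp}
\alpha=\E(X-X_0)^2,\quad \mu\zeta=\Pp(X\ne0),\quad
\zeta=\delta\!\int\!\frac{\gamma\,d\rho}{1+\mu\gamma},\quad
b=\delta\!\int\!\frac{\gamma(\sigma^2+\alpha\gamma)}{(1+\mu\gamma)^2}\,d\rho,
\end{equation}
where $X=\eta(X_0+\sqrt b\,Z/\zeta;\theta/\zeta)$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:th1}.
\end{proof}

\begin{remark}
Put $\beta=2\sqrt b$ and $\chi=2\alpha\zeta$. Then \eqref{fp} is the stationarity system of the scalar problem in \cite[Theorem~1]{src}, with multiplier $\mu(\alpha,\beta)=-\mu$ and with eigenvalue averages replaced by their limits. By (a), (c) and the Borel--Cantelli lemma, $\MSE\to\alpha_\star$ almost surely.
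\end{remark}

The other metrics depend on the empirical law of the entries. To a real number $t$ and a signal value $x_0$ we associate
\begin{equation}\label{xuw}
x=\eta(t;\theta),\qquad u=t-x\in[-\theta,\theta],\qquad w=x-x_0 .
\end{equation}
Each pair $(x,u)$ with $u\in\theta\,\partial|x|$ arises from exactly one $t$. We apply \eqref{xuw} entrywise to vectors, and write $\nu_\tv$ for the empirical law of the pairs $(x_{0,i},t_i)$. Let $\widehat\rv=\yv-\Am\widehat\xv$ and $\widehat\tv=\widehat\xv+\Am^T\widehat\rv$. The optimality condition for \eqref{lasso} says that $\widehat\xv=\eta(\widehat\tv;\theta)$.

For a law $\nu$ of a pair $(X_0,T)$, define $X,U,W$ by \eqref{xuw} and set
\[
\alpha_\nu=\E W^2,\qquad c_\nu=\E[UW],\qquad v_\nu=\E U^2,\qquad d_\nu=\Pp(X\ne0).
\]
When $\alpha_\nu<\infty$, let $h(\nu)\in[-\infty,\infty)$ be the conditional differential entropy of $T$ given $X_0$. It is $-\infty$ if there is no conditional density. Let $\cM$ be the set of pairs $(\nu,\alpha)$ such that $X_0$ has the law in (A2), $\alpha_\nu\le\alpha$ and $h(\nu)>-\infty$. On $\cM$ define
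\[
\phi_{\rm on}=\Pp(|X|\ge\xi\mid X_0\ne0),\quad
\phi_{\rm off}=\Pp(|X|\le\xi\mid X_0=0),\quad
\phi_{\cos}=\frac{\E[XX_0]}{\sqrt{\E X_0^2\,(\E X^2+\alpha-\alpha_\nu)}},
\]
with $\phi_{\cos}=0$ if $d_\nu=0$. Put $\phi(\nu,\alpha)=(\alpha,\phi_{\rm on},\phi_{\rm off},2-\phi_{\rm on}-\phi_{\rm off},\phi_{\cos})$.

\begin{theorem}[Support recovery, EER and cosine similarity]\label{th2}
Assume (A1)--(A3), and give laws on $\R^2$ the weak topology. The pair $(\nu_{\widehat\tv},\MSE)$ satisfies the LDP with rate function
\begin{equation}\label{cI}
\cI(\nu,\alpha)=\inf_{p,q>0}\big\{F(\alpha,c_\nu,v_\nu,p,q)+J(p,q)-\Delta(d_\nu)-h(\nu)\big\}\quad\text{on }\cM,
\end{equation}
and $\cI=\infty$ elsewhere. The vector $(\MSE,\Phi_{\rm on},\Phi_{\rm off},\mathrm{EER},\Phi_{\cos})$ satisfies the LDP with rate function $y\mapsto\inf\{\cI(\nu,\alpha):(\nu,\alpha)\in\cM,\ \phi(\nu,\alpha)=y\}$.
\end{theorem}
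\begin{proof}
See Section~\ref{sec:th2}.
\end{proof}

The rate function grows only logarithmically at both ends.

\begin{prop}[Large and small errors]\label{p1}
As $\alpha\to\infty$,
\[
I(\alpha)=\frac\delta2\int\log\Big(1+\frac{\alpha\gamma}{\sigma^2}\Big)d\rho(\gamma)+O(1).
\]
If $\kappa<\delta_+$, then $\alpha_{\min}=0$ and $I(\alpha)=(\frac\kappa2+o(1))\log\frac1\alpha$ as $\alpha\to0$.
\end{prop}

The gap $\alpha-\alpha_\nu$ allowed in $\cM$ represents error carried by $o(n)$ diverging entries. The next result shows that this gap is absent for small upward deviations and dominant for large ones. Let $\MSE_R=\frac1n\sum_i\min\{(\widehat x_i-x_{0,i})^2,R\}$.

\begin{prop}[Concentration of the error on few entries]\label{p2}
There are finite constants $\alpha_1>\alpha_\star$ and $\alpha_2$ with the following properties.

(a) If $\alpha_\star<\alpha<\alpha_1$ and $\epsilon>0$, then $\Pp(\MSE_R>\alpha-\epsilon\mid\MSE\ge\alpha)\to1$ for some $R<\infty$.

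(b) For every $\alpha>\alpha_\star$ and every $R<\infty$, $\Pp(\MSE_R<\alpha_2\mid\MSE\ge\alpha)\to1$.
\end{prop}

A similar transition is known for the uniform law on the intersection of a simplex and a sphere \cite{chatterjee}.

\section{Illustrative Examples}\label{sec:ex}

The examples below are analytical, and we report no simulations.

The experiments in \cite{src} use $\bSig=[\varrho^{|i-j|^2}]_{i,j}$ with $\varrho\in[0,1)$. By Szeg\H{o}'s theorem, $\rho$ is the law of $\sum_{l\in\mathbb Z}\varrho^{l^2}\cos(l\vartheta)$ with $\vartheta$ uniform on $[0,2\pi]$. All eigenvalues lie in the range of this function, so (A3) holds with $\cK$ equal to that range.

For $\bSig=\Id$ we have $J=\infty$ off the diagonal, and
\[
J(p,p)=\tfrac12\big(p-\delta-\delta\log(p/\delta)\big),\qquad
\Delta(d)=\delta\log\delta-(\delta-d)\log(\delta-d)-d\quad(d\le\delta).
\]
As a consistency check, take $\delta>1$ and formally put $\lambda=0$. Then $c=v=0$, $d=1$ and $\cH=\frac12\log(2\pi e\alpha)$, and \eqref{I} becomes
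\[
\frac\delta2\log\frac{1+\alpha/\sigma^2}{\delta}-\frac12\log\frac\alpha{\sigma^2}+\frac{\delta-1}2\log(\delta-1).
\]
This is the rate function of $\sigma^2\chi^2_n/\chi^2_{m-n+1}$, the exact law of the least squares MSE.

Finally, the set $\cK$ cannot be dropped from the theorems. Let $\mathbf 1$ be the all-ones vector. The matrices $\Id$ and $\Id+\mathbf 1\mathbf 1^T$ have the same $\rho$, and hence the same $\alpha_\star$, but $\cK=\{1\}$ for the first and $\cK=\{1,\infty\}$ for the second.

\begin{prop}[Effect of one eigenvalue]\label{p3}
There are $c_1,\alpha_3>0$ such that the following holds for each fixed $\alpha>\alpha_3$. For $\bSig=\Id$, $\liminf_{\lambda\to\infty}I(\alpha)\ge c_1$. For $\bSig=\Id+\mathbf 1\mathbf 1^T$, $\lim_{\lambda\to\infty}I(\alpha)=0$.
\end{prop}

\section{Approach and Proofs}\label{sec:proof}

We bound the joint density of $\widehat\tv$ and the residual on both sides, and then integrate it at the exponential scale. Below, $n$ is large and $C$ denotes constants that do not depend on $n$. We write $\varphi_b$ for the $\mathcal N(0,b)$ density and $\varphi$ for the standard Gaussian density on $\R^m$. By rotation invariance we may take $\Am=\bGam^{1/2}\Gm/\sqrt n$, where $\bGam=\operatorname{diag}(\gamma_j)$ and $\Gm$ has iid standard normal entries.

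\subsection{The Kac--Rice Formula and Other Tools}

We use four published results.
\begin{itemize}
\item[(T1)] \cite[Theorem~6.2]{aw}. Let $O\subset\R^l$ be open and let $Y:O\to\R^l$ be a Gaussian field with $C^1$ paths. Suppose that each $Y(\sv)$ has a density $p_\sv$, and that almost surely $\det Y'\ne0$ at every zero. Then the expected number of zeros in a Borel set $B\subset O$ is $\int_B\E[\,|\det Y'(\sv)|\mid Y(\sv)=0]\,p_\sv(0)\,d\sv$.
\item[(T2)] \cite[Section~2]{tib13}. If the design matrix has a density, then almost surely, for all $\yv$, the LASSO solution is unique and the columns indexed by $E=\{i:|(\Am^T\widehat\rv)_i|=\theta\}$ are linearly independent.
\item[(T3)] \cite{darroch}. If a sum of independent Bernoulli variables has an integer mean, then that mean is a mode.
\item[(T4)] \cite[Theorems~4.1.11 and~4.2.1, Lemma~1.2.18]{dz}. Suppose that $Y_n$ is exponentially tight. Suppose also that at each point $y$, both the $\liminf$ and the $\limsup$ of $\frac1n\log\Pp(Y_n\in B)$ tend to $-I(y)$ as the neighborhood $B$ shrinks to $y$. Then $Y_n$ satisfies the LDP with rate function $I$. A continuous image of $Y_n$ satisfies the LDP with the infimum of $I$ over preimages as its rate.
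\end{itemize}
We also use Gibbs' inequality. For a positive function $\psi$ for which the right side is finite,
\begin{equation}\label{gibbs}
h(\nu)\le\E\log\int\psi(X_0,t)\,dt-\E\log\psi(X_0,T),
\end{equation}
with equality if the conditional density of $T$ is proportional to $\psi(X_0,\cdot)$.

\subsection{Identifying the Density}

For $\tv\in\R^n$, let $\alpha,c,v$ denote the statistics $\alpha_\nu,c_\nu,v_\nu$ of $\nu=\nu_\tv$. Let $S$ be the support of $\xv$ and $s=|S|$. For a residual $\rv\in\R^m$ put
\[
\gv=(\sigma^2\Id+\alpha\bGam)^{-1/2}\rv,\qquad p=\tfrac1n\gv^T\bGam\gv,\qquad q=\tfrac1n\gv^T\bGam^2\gv .
\]
Then $b=\sigma^2p+\alpha q=\rv^T\bGam\rv/n$. The optimality conditions for \eqref{lasso} read
\begin{equation}\label{kkt}
Y(\tv,\rv):=(\zv-\Am\wv-\rv,\ \Am^T\rv-\uv)=0 .
\end{equation}
For fixed $(\tv,\rv)$ they confine the standard Gaussian vector $(\Gm,\zv/\sigma)$ to an affine subspace. Let $N$ be the squared distance from the origin to this subspace. With $\mathsf e_s$ the elementary symmetric polynomial of degree $s$, define
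\[
D_s=\frac{s!}{n^s}\mathsf e_s(\gamma_1,\dots,\gamma_m),\qquad
D'_s=\frac{s!}{n^s}\mathsf e_s(\gamma_1,\dots,\gamma_{m-1}),\qquad
\Upsilon=1+\frac{\alpha\gamma_m}{\sigma^2}.
\]

\begin{lemma}\label{l1}
The pair $(\widehat\tv,\widehat\gv)$ has a density $f$ on $\R^{n+m}$. With $F=F(\alpha,c,v,p,q)$, almost everywhere
\[
\Upsilon^{-1}D'_s\,\varphi(\gv)e^{-nF}\le f(\tv,\gv)\le\Upsilon^{1/2}(1+N)^2D_s\,\varphi(\gv)e^{-nF}.
\]
\end{lemma}
\begin{proof}
\emph{The zero of $Y$.} Let $O=\{(\tv,\rv):\bGam\rv\ne0,\ |t_i|\ne\theta\text{ for all }i\}$. Apply (T2) after deleting the zero rows of $\Am$. Almost surely $Y$ has exactly one zero, and $\widehat\xv_E=(\Am_E^T\Am_E)^{-1}(\Am_E^T\yv-\widehat\uv_E)$. For fixed $\Am$, $E$ and $\widehat\uv_E\in\{\pm\theta\}^E$, each coordinate of this expression is a nonconstant affine function of $\zv$. So almost surely none vanishes, that is, no $|\widehat t_i|$ equals $\theta$. If $\bGam\widehat\rv=0$, then $\widehat\uv=0$, so $\widehat\xv=0$ and $\bGam\yv=0$, which has probability zero. Thus the zero lies in $O$.

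On $O$, a Schur complement gives $|\det Y'|=\det(\Am_S^T\Am_S)$, which is positive at the zero. We check next that $Y(\tv,\rv)$ has a density. By (T1), the density of $(\widehat\tv,\widehat\rv)$ is then the density of $Y(\tv,\rv)$ at $0$ multiplied by
\[
\mathcal D=\E[\det(\Am_S^T\Am_S)\mid Y(\tv,\rv)=0].
\]

\emph{The Gaussian factor.} The vectors $\zv-\Am\wv$ and $\Am^T\rv$ have covariances $\sigma^2\Id+\alpha\bGam$ and $b\Id$, and $\E[\Am^T\rv(\zv-\Am\wv)^T]=-\wv\rv^T\bGam/n$. Given $\zv-\Am\wv=\rv$, the vector $\Am^T\rv$ therefore has mean $-p\wv$ and covariance $\boldsymbol\Omega=b\Id-q\wv\wv^T/n$. We have $\det\boldsymbol\Omega=b^{n-1}\sigma^2p>0$, and
\[
\frac1n(\uv+p\wv)^T\boldsymbol\Omega^{-1}(\uv+p\wv)=\frac1b\Big(v+2pc+p^2\alpha+\frac{q(c+\alpha p)^2}{\sigma^2p}\Big)=2F-\log(2\pi b).
\]
Changing variables from $\rv$ to $\gv$ gives $f=\sqrt{b/(\sigma^2p)}\,\mathcal D\,\varphi(\gv)e^{-nF}$. Also $1\le b/(\sigma^2p)\le\Upsilon$.

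\emph{The determinant.} It remains to prove $\Upsilon^{-1}D'_s\le\mathcal D\le(1+N)^2D_s$, which is clear for $s=0$. Choose an orthonormal basis $\ov_1,\dots,\ov_s$ of the vectors supported on $S$, with $\ov_l\perp\wv$ for $l\ge2$ and $\ov_l\perp\uv$ for $l\ge3$. Then $\det(\Am_S^T\Am_S)$ is the Gram determinant of the vectors $\Am\ov_l$. Let $\boldsymbol\Pi$ project onto $\{\ov_2,\dots,\ov_s\}^\perp$. The constraints \eqref{kkt} split into separate constraints on the independent blocks $\Gm\ov_2,\dots,\Gm\ov_s$ and $(\Gm\boldsymbol\Pi,\zv)$. So $\Gm\ov_1,\dots,\Gm\ov_s$ remain independent after conditioning. Let $\mathbf M_l$ be their conditional second moment matrices.

The conditional law of $(\Gm,\zv/\sigma)$ is a standard Gaussian on the affine subspace, and its mean has squared norm $N$. Hence $\mathbf M_1,\mathbf M_2\preceq(1+N)\Id$. Let $\fv$ be the unit vector along $\bGam^{1/2}\rv$. For $l\ge2$, the only constraint on $\Gm\ov_l$ is $\fv^T\Gm\ov_l=\uv^T\ov_l/\sqrt b$. So $\mathbf M_l\succeq\Id-\fv\fv^T$, with equality for $l\ge3$.

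For $l=1$, take $\hv\in\R^m$ and put $\hv'=(\Id-\fv\fv^T)\hv$. The direction
\[
\big(\hv'\ov_1^T,\ \bGam^{1/2}\hv'\,\ov_1^T\wv/(\sigma\sqrt n)\big)
\]
is parallel to the subspace and has squared norm at most $\Upsilon\|\hv'\|^2$. The linear functional $\hv^T\Gm\ov_1$ takes the value $\|\hv'\|^2$ on it. The conditional variance of this functional is thus at least $\|\hv'\|^2/\Upsilon$, so $\mathbf M_1\succeq\Upsilon^{-1}(\Id-\fv\fv^T)$.

A Gram determinant is a nonnegative quadratic form in each of its vectors. Hence $\mathcal D$ is linear and nondecreasing in each $\mathbf M_l$. If all $\mathbf M_l$ equal $\mathbf M$, the Cauchy--Binet formula gives the value
\[
\frac{s!}{n^s}\sum_{|B|=s}\det(\mathbf M_{BB})\prod_{j\in B}\gamma_j .
\]
For $\mathbf M=\Id$ this is $D_s$. For $\mathbf M=\Id-\fv\fv^T$ we have $\det\mathbf M_{BB}=\sum_{j\notin B}f_j^2$, so the value is $s!\,n^{-s}\sum_jf_j^2\,\mathsf e_s((\gamma_i)_{i\ne j})\ge D'_s$. Both bounds follow.
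\end{proof}

The extra factors in Lemma~\ref{l1} are negligible. With probability at least $1-e^{-n^2}$ we have $\|\Gm\|_F^2+\|\zv\|^2/\sigma^2\le n^3$. Then $N\le n^3$ at $(\widehat\tv,\widehat\gv)$. Also $\MSE\le n^6$, because $\lambda\|\widehat\xv\|_1\le\|\zv\|^2+\lambda\|\xv_0\|_1$. Since $\gamma_m\le Cn$,
\begin{equation}\label{ub}
f(\tv,\gv)\le n^CD_s\,\varphi(\gv)e^{-nF}\quad\text{and}\quad\Upsilon\le n^C
\end{equation}
outside a set of values $(\tv,\gv)$ of probability at most $e^{-n^2}$.

\subsection{Asymptotic Analysis of the Density}

The next three lemmas produce the terms $\Delta$, $J$ and $h$ of \eqref{cI}. The fourth controls extreme values. By the trace bound, $\int\gamma\,d\rho<\infty$, and eigenvalue averages of continuous functions of logarithmic growth converge to their $\rho$-integrals.

\begin{lemma}\label{l2}
The function $\Delta$ is concave, finite on $[0,\delta_+)$, equal to $-\infty$ on $(\delta_+,\infty)$, and Lipschitz on $[0,\delta_+/2]$. We have $D_s\le C^n$ for $s\le n$. If $s/n\to d$, then $\limsup\frac1n\log D_s\le\Delta(d)$. If also $0<d<\delta_+$, then $\liminf\frac1n\log D'_s\ge\Delta(d)$.
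\end{lemma}
\begin{proof}
The function $\mu L'(\mu)$ increases from $0$ to $\delta_+$. So the infimum in \eqref{Delta} is $-\infty$ for $d>\delta_+$, and for $0<d<\delta_+$ it is attained at the root $\mu_d$ of $\mu L'(\mu)=d$. In that range $\Delta'(d)=\log L'(\mu_d)$, which is decreasing and at most $\log(\delta\int\gamma\,d\rho)$. The infimum is concave and upper semicontinuous in $d$, hence continuous on $[0,\delta_+]$ in the extended sense. With $\Delta(0)=0$, this proves the claims on $\Delta$.

The upper bounds follow from $s!\,\mathsf e_s\le(\tr\bSig)^s$, from $\mathsf e_s\le\mu^{-s}\prod_j(1+\mu\gamma_j)$, and from Stirling's formula. For the lower bound, choose $\mu$ with $\sum_{j<m}\mu\gamma_j/(1+\mu\gamma_j)=s$. Then $\mu\to\mu_d$. The ratio $\mu^s\mathsf e_s(\gamma_1,\dots,\gamma_{m-1})/\prod_{j<m}(1+\mu\gamma_j)$ is the probability that a Bernoulli sum with mean $s$ equals $s$. By (T3) it is at least $1/m$.
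\end{proof}

The role of outliers in the next lemma is known from \cite{bgr,mnp}. We give a proof that covers diverging eigenvalues.

\begin{lemma}\label{l3}
If $\gv\sim\mathcal N(0,\Id)$, then $(p,q)$ satisfies the large deviation upper bound on compact sets and the lower bound on open sets, both with rate $J$. Moreover, for all $a\in[0,\infty)^2$,
\begin{equation}\label{Jlow}
2J(p,q)\ge\delta\int\log P_a\,d\rho-a_1p-a_2q,
\end{equation}
with equality if $(p,q)=\delta\int(\gamma,\gamma^2)P_a^{-1}d\rho$.
\end{lemma}
\begin{proof}
For $a\in\mathcal A$ we have $\frac1n\log\E e^{-n(a_1p+a_2q)/2}\to-\frac\delta2\int\log P_a\,d\rho$. Chernoff's bound and a finite cover give the upper bound.

For the lower bound, take a function $\upsilon$ such that $(1+\gamma)^2\upsilon(\gamma)$ is positive and continuous on $[0,\infty]$. Take also a measure $\omega$ on $\cK$ with finitely many atoms. Change the law of $\gv$ so that $g_j$ has variance $\upsilon(\gamma_j)$. For each atom, of mass $\omega_l$, pick one eigenvalue $\gamma_j$ converging to it and give $g_j$ the mean $\sqrt{n\omega_l}/(1+\gamma_j)$. Under the new law $\widetilde\Pp$,
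\begin{align*}
(p,q)&\to\delta\int(\gamma,\gamma^2)\upsilon\,d\rho+\int\frac{(\gamma,\gamma^2)}{(1+\gamma)^2}\,d\omega\quad\text{in probability},\\
\frac1n\KL(\widetilde\Pp\|\Pp)&\to\frac\delta2\int(\upsilon-1-\log\upsilon)\,d\rho+\frac12\int\frac{d\omega}{(1+\gamma)^2}.
\end{align*}
Let $J_0(p,q)$ be the infimum of the second limit over all $(\upsilon,\omega)$ for which the first limit is $(p,q)$. Since $\log\Pp(B)\ge-(\KL(\widetilde\Pp\|\Pp)+\log2)/\widetilde\Pp(B)$, the lower bound on open sets holds with rate $J_0$, and hence with its lower semicontinuous hull. As $J_0$ is convex and nonnegative, this hull is $\frac12\sup_{a\in\R^2}\{G(a)-a_1p-a_2q\}$, where
\[
G(a)=\inf_{\upsilon,\omega}\Big\{\delta\int(P_a\upsilon-1-\log\upsilon)\,d\rho+\int\frac{P_a}{(1+\gamma)^2}\,d\omega\Big\}.
\]
We have $G(a)=-\infty$ unless $P_a/(1+\gamma)^2\ge0$ on $\cK$. In that case $a'=(1-\epsilon)a+\epsilon(2,1)$ lies in $\mathcal A$. Taking $\omega=0$ and $\upsilon=1/P_{a'}$ on $\cK$ gives $G(a)\le\delta\epsilon/(1-\epsilon)+\delta\int\log P_{a'}\,d\rho$. Letting $\epsilon\to0$ shows that the hull is at most $J$.

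Inequality \eqref{Jlow} holds by definition if $a_2>0$, and by a limit if $a_2=0$. The equality case follows from $\log P_{a'}\le\log P_a+P_{a'}/P_a-1$ for $a'\in\mathcal A$.
\end{proof}

\begin{lemma}\label{l4}
(a) Let $V_n(B)$ be the Lebesgue measure of $\{\tv:(\nu_\tv,\alpha_{\nu_\tv})\in B\}$. As the neighborhood $B$ shrinks to $(\nu,\alpha)$, both the $\liminf$ and the $\limsup$ of $\frac1n\log V_n(B)$ tend to $h(\nu)$ if $(\nu,\alpha)\in\cM$, and to $-\infty$ otherwise.

(b) The function $h$ is upper semicontinuous on each set of laws that have the first marginal of (A2) and bounded $\alpha_\nu$.

(c) Let $(\nu,\alpha)\in\cM$. Then $\alpha>0$ and $v_\nu>0$. If $\nu'\to\nu$ with $\alpha_{\nu'}$ bounded, then $(c_{\nu'},v_{\nu'},d_{\nu'})\to(c_\nu,v_\nu,d_\nu)$.
\end{lemma}
\begin{proof}
On $\cM$, the variable $T$ has a conditional density. Hence $U\ne0$ and $|T|\ne\theta$ almost surely, and $W\ne0$ almost surely on $\{X_0\ne0\}$. With $|U|\le\theta$ and uniform integrability, this gives (c).

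Note that $|T-X_0|\le|W|+\theta$. Let $Q_y$ be the law of $(X_0,X_0+\sqrt yZ)$. If $\nu$ has the right first marginal and $\E(T-X_0)^2\le M$, then $h(\nu)=\frac12\log(2\pi y)+\E(T-X_0)^2/(2y)-\KL(\nu\|Q_y)$. By the variational formula for relative entropy,
\begin{equation}\label{dv}
h(\nu)=\inf_{y>0,\ \psi\in C_b(\R^2)}\Big\{\frac12\log(2\pi y)+\frac M{2y}+\log\int e^\psi dQ_y-\int\psi\,d\nu\Big\}.
\end{equation}
This gives (b).

\emph{Upper bound in (a).} If the first marginal is wrong or $\alpha_\nu>\alpha$, then $V_n(B)=0$ for small $B$ and large $n$. Otherwise take $M=(\sqrt{\alpha+1}+\theta)^2$ and fix $y,\psi$ and $\epsilon>0$. For small $B$,
\[
V_n(B)\le e^{n(M/(2y)-\int\psi\,d\nu+\epsilon)}\prod_{i=1}^n\int e^{\psi(x_{0,i},t)-(t-x_{0,i})^2/(2y)}dt .
\]
By the arithmetic-geometric mean inequality, the product is at most $(\sqrt{2\pi y}\int e^\psi dQ_y+o(1))^n$. Now apply \eqref{dv}.

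\emph{Lower bound in (a).} Let $(\nu,\alpha)\in\cM$ and $V=T-X_0$. Partition $\R$ into finitely many intervals, each with positive mass and null boundary under the law of $X_0$. Let $\psi_l$ be the density of $V$ given that $X_0$ lies in the $l$th interval. Let $X_0'$ be an independent resampling of $X_0$ within its interval, and let $\nu'$ be the law of $(X_0',X_0'+V)$. The partition can be chosen to make $X_0'-X_0$ arbitrarily small in probability. Resampling changes $W$ by at most $\min(2\theta,|X_0'-X_0|)$. So $(\nu',\alpha_{\nu'})$ can be made arbitrarily close to $(\nu,\alpha_\nu)$.

For $i\ge2$, draw $t_i-x_{0,i}$ independently from $\psi_{l(i)}$, where $l(i)$ is the interval containing $x_{0,i}$. By the law of large numbers, in probability, the empirical law tends to $\nu'$ and $\frac1n\sum_{i\ge2}w_i^2\to\alpha_{\nu'}$. Also $-\frac1n\sum_{i\ge2}\log\psi_{l(i)}(t_i-x_{0,i})$ tends to the entropy of $V$ given the interval, which is finite and at least $h(\nu)$. The typical vectors $(t_2,\dots,t_n)$ therefore fill a volume of at least $e^{n(h(\nu)-o(1))}$. Finally, let $t_1-x_{0,1}$ range over the unit interval starting at $\sqrt{n(\alpha-\alpha_\nu)}$. This adds $\alpha-\alpha_\nu+o(1)$ to the mean square and does not affect the weak limit.
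\end{proof}

\begin{lemma}\label{l5}
There is a constant $C$ such that, for all $M\ge0$,
\[
\limsup_n\tfrac1n\log\Pp(\MSE\ge M)\le C-\tfrac12L(M/\sigma^2).
\]
Also, with $(p,q)$ evaluated at $\widehat\gv$, $\limsup_n\frac1n\log\Pp(\min(p,q)<\epsilon)\to-\infty$ as $\epsilon\to0$.
\end{lemma}
\begin{proof}
Since $\varphi_b(\theta)\le1/(2\theta)$, for all $b,y>0$ we have, in the notation \eqref{xuw},
\begin{equation}\label{onedim}
\int\varphi_b(u)e^{-y|x|}\,dt\le1+\frac1{y\theta}.
\end{equation}
Next, $nc=\theta\|\xv\|_1-\uv^T\xv_0\ge\theta\|\xv\|_1-Cn$. So wherever \eqref{ub} holds,
\[
f(\tv,\gv)\le C^n\varphi(\gv)\,e^{-n\alpha p/(2\sigma^2)}\prod_{i=1}^n\varphi_b(u_i)e^{-\theta|x_i|/\sigma^2}.
\]
Fix $\gv$. The number $b$ depends on $\tv$, but lies in $[\sigma^2p,n^C\sigma^2p]$. Round it up to one of the $O(\log n)$ values $b'=2^l\sigma^2p$, and use $\varphi_b\le\sqrt2\varphi_{b'}$. Summing over $l$ and integrating over $\tv$ by \eqref{onedim}, we get for every Borel set $B$
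\[
\Pp(\MSE\ge M,\ \widehat\gv\in B)\le e^{-n^2}+C^n\int_B\varphi(\gv)e^{-nMp/(2\sigma^2)}d\gv .
\]
The choice $B=\R^m$ gives the first claim. For the second take $M=0$. By Chernoff's bound, the sets $\{p<\epsilon\}$ and $\{q<\epsilon\}$ have Gaussian measure at most $e^{n/2}\prod_j(1+\gamma_j/\epsilon)^{-1/2}$ and $e^{n/2}\prod_j(1+\gamma_j^2/\epsilon)^{-1/2}$, and $\delta_+>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th2}}\label{sec:th2}

Write $\Pp_n$ for the law of $(\nu_{\widehat\tv},\MSE)$. Fix $(\nu,\alpha)\in\cM$. Since $\alpha,v_\nu>0$, the function $F$ is bounded below in $(p,q)$ and tends to infinity as $p+q\to\infty$. By Lemma~\ref{l3}, $J$ is nonnegative and is finite at some point of $(0,\infty)^2$. It is lower semicontinuous, and \eqref{Jlow} with $a=(1/p,1/q)$ shows that $J\to\infty$ as $\min(p,q)\to0$. So $\inf_{p,q}(F+J)$ is finite and attained. In particular, $\cI(\nu,\alpha)<\infty$ if and only if $\Delta(d_\nu)>-\infty$.

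The function $\inf_{p,q}(F+J)$ is upper semicontinuous in $(\alpha,c,v)$, and $h$ and $\Delta$ are concave. Hence, for any two points at which $\cI$ is finite,
\begin{equation}\label{seg}
\limsup_{\epsilon\downarrow0}\cI\big((1-\epsilon)(\nu,\alpha)+\epsilon(\nu',\alpha')\big)\le\cI(\nu,\alpha).
\end{equation}

\emph{Lower bound.} Let $B$ be an open neighborhood of a point with $\cI(\nu,\alpha)<\infty$. We may assume $0<d_\nu<\delta_+$. Indeed, we can apply \eqref{seg} with $\nu'$ the law under which $T$ is independent of $X_0$ and uniform on an interval slightly larger than $[-\theta,\theta]$.

Fix $\epsilon>0$ and a minimizer $(p_0,q_0)$ in \eqref{cI}. By Lemmas~\ref{l1}, \ref{l2} and~\ref{l4}(c), there are neighborhoods $B_1\subset B$ of $(\nu,\alpha)$ and $B_2$ of $(p_0,q_0)$ on whose product
\[
f(\tv,\gv)\ge\varphi(\gv)\exp\big(n[\Delta(d_\nu)-F(\alpha,c_\nu,v_\nu,p_0,q_0)-\epsilon]\big).
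\]
Here $B_1$ restricts only $\tv$, and $B_2$ restricts only $\gv$. Integrating with Lemmas~\ref{l3} and~\ref{l4}(a), and letting $\epsilon\to0$, gives $\liminf\frac1n\log\Pp_n(B)\ge-\cI(\nu,\alpha)$.

\emph{Upper bound.} Fix any $(\nu,\alpha)$ and $\epsilon>0$. We discard the set where \eqref{ub} fails and the set $\{\min(p,q)<\epsilon\}$. By Lemma~\ref{l5}, the exponent of the discarded probability tends to $-\infty$ as $\epsilon\to0$. On the rest of a small neighborhood $B$ of $(\nu,\alpha)$, the number $|c|$ is bounded, so
\[
F\ge\tfrac12\log b-C\ge\tfrac12\log(\sigma^2\epsilon)-C,\qquad D_s\le C^n .
\]
If $(\nu,\alpha)\notin\cM$, Lemma~\ref{l4}(a) now shows that $\limsup\frac1n\log\Pp_n(B)\to-\infty$ as $B$ shrinks.

If $(\nu,\alpha)\in\cM$, then $\alpha>0$, so $b\ge1/(C\epsilon)$ on $\{\max(p,q)>1/\epsilon\}$. This set contributes at most $(C\epsilon)^{n/2}$ and can also be discarded. For $(p,q)\in[\epsilon,1/\epsilon]^2$ and bounded $(\alpha,c,v)$, the function $F$ is uniformly continuous. Cover this square by finitely many small closed squares, and apply \eqref{ub} and Lemmas~\ref{l2}--\ref{l4} on each. Shrinking the squares and $B$, and then letting $\epsilon\to0$, gives $\inf_B\limsup\frac1n\log\Pp_n(B)\le-\cI(\nu,\alpha)$.

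\emph{The metrics.} Suppose that $(\nu_\tv,\alpha_{\nu_\tv})\to(\nu,\alpha)\in\cM$ along a sequence with $n\to\infty$. We claim that the metrics of $\xv$ converge to $\phi(\nu,\alpha)$.

The closed sets $\{x_0=0,\ |t|\ge\theta+\xi\}$ and $\{x_0=0,\ |t|\le\theta+\xi\}$ meet in a $\nu$-null set. The mass of their union converges to its $\nu$-mass $1-\kappa$. By the portmanteau theorem, the mass of each converges to its $\nu$-mass. So does the mass of $\{|t|\ge\theta+\xi\}$. This handles $\Phi_{\rm on}$, $\Phi_{\rm off}$ and the EER.

By (A2), the squares $x_{0,i}^2$ are uniformly integrable. Hence $\wv^T\xv_0/n\to\E[WX_0]$, and so $\xv^T\xv_0/n\to\E[XX_0]$ and $\|\xv\|^2/n\to\E X^2+\alpha-\alpha_\nu$. This handles $\Phi_{\cos}$ when $d_\nu>0$. When $d_\nu=0$ we have $s=o(n)$, and $|\Phi_{\cos}|\le\|(\xv_0)_S\|/\|\xv_0\|\to0$. The claim is proved.

Now append the vector of metrics to $(\nu_{\widehat\tv},\MSE)$. By the claim, the enlarged variable satisfies the local bounds of (T4), with rate $\cI$ on the graph of $\phi$ and $\infty$ elsewhere. It is exponentially tight by Lemma~\ref{l5}, because a bound on the MSE bounds the second moments of $\nu_{\widehat\tv}$. Both assertions follow from (T4) by projection.\hfill$\square$

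\subsection{Proof of Theorem~\ref{th1}}\label{sec:th1}

\emph{Part (a).} By Theorem~\ref{th2}, the MSE satisfies the LDP with rate $\inf_\nu\cI(\nu,\alpha)$. It suffices to prove $\cH=\cH_0$, where
\[
\cH_0(\alpha,c,v,d):=\sup\{h(\nu):(\nu,\alpha)\in\cM,\ (c_\nu,v_\nu,d_\nu)=(c,v,d)\}.
\]
The function $\cH_0$ is concave and is never $+\infty$. It is upper semicontinuous, by tightness and Lemma~\ref{l4}(b),(c). By the Fenchel--Moreau theorem, $\cH_0(y)=\inf_\tau\{\tau\cdot y+\cH_0^*(\tau)\}$, where $\cH_0^*(\tau)=\sup_y\{\cH_0(y)-\tau\cdot y\}$. The function $\cH_0^*$ is infinite for $\tau_1<0$ and is nonincreasing in $\tau_1$. So the infimum may be restricted to $\tau_1>0$.

For such $\tau$ the best choice of $\alpha$ is $\alpha_\nu$. Apply \eqref{gibbs} with
\[
\psi=\exp(-\tau_1w^2-\tau_2uw-\tau_3u^2-\tau_4\mathbf 1_{\{x\ne0\}}),
\]
whose integral over $t$ is $\mathcal Z_\tau(x_0)$. This $\psi$ lies between two fixed Gaussian functions of $t-x_0$, so the law that gives equality has finite entropy and finite $\alpha_\nu$. Hence $\cH_0^*(\tau)=\E\log\mathcal Z_\tau(X_0)$, as required.

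\emph{Part (b).} Finiteness of $\cI(\nu,\alpha)$ persists when $\alpha$ increases, so $I$ is finite on $(\alpha_{\min},\infty)$. There it is upper semicontinuous from both sides by \eqref{seg}. It is lower semicontinuous because it is a rate function. Continuity and the LDP give the two limits.

\emph{Part (c).} We write the objective in \eqref{cI} as a sum of nonnegative terms. Fix $(\nu,\alpha)\in\cM$ and $p,q>0$, and write $c,v,d$ for $c_\nu,v_\nu,d_\nu$. Let $\mu\ge0$ solve $\mu p+\mu^2q=d$, and put $\zeta=p+\mu q$. Comparing powers of $c$ verifies that
\[
F=\frac12\log(2\pi b)+\frac{v+2\zeta c+\zeta^2\alpha}{2b}-\frac{\mu^2q}2+\frac{q(c+\alpha p-\mu\sigma^2p)^2}{2\sigma^2pb}.
\]
Let $\nu_{b,\zeta}$ be the law under which $U+\zeta W=\sqrt bZ$. Under it, $X=\eta(X_0+\sqrt bZ/\zeta;\theta/\zeta)$, and $T$ has conditional density $\zeta^{\mathbf 1_{\{x\ne0\}}}\varphi_b(u+\zeta w)$. Therefore
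\begin{align*}
F+J-\Delta(d)-h(\nu)={}&\KL(\nu\|\nu_{b,\zeta})+\frac{\zeta^2(\alpha-\alpha_\nu)}{2b}+\frac{q(c+\alpha p-\mu\sigma^2p)^2}{2\sigma^2pb}\\
&+\Big[J(p,q)+\mu p+\frac{\mu^2q}2-L(\mu)\Big]+\big[L(\mu)+d\log\zeta-d-\Delta(d)\big].
\end{align*}
The first bracket is nonnegative by \eqref{Jlow} with $a=(2\mu,\mu^2)$. The second is nonnegative by \eqref{Delta}, since $\mu\zeta=d$.

Being the rate function of an LDP, $\cI$ has a zero. At a zero, with a minimizing $(p,q)$, all five terms vanish. Thus $\nu=\nu_{b,\zeta}$, which forces $d>0$ and $\mu>0$, and $\alpha=\alpha_\nu$. Also $a=(2\mu,\mu^2)$ maximizes the right side of \eqref{Jlow}. Differentiating in $a$ gives $(p,q)=\delta\int(\gamma,\gamma^2)(1+\mu\gamma)^{-2}d\rho$. So \eqref{fp} holds.

It remains to prove that \eqref{fp} has only one positive solution. Take two solutions, indexed by $i=1,2$, and write $[y]=y_1-y_2$. Using the same $(X_0,Z)$, let $W_i=X_i-X_0$ and $U_i=\sqrt{b_i}Z-\zeta_iW_i\in\theta\,\partial|X_i|$. Gaussian integration by parts gives $\E(ZW_i)=\mu_i\sqrt{b_i}$. By monotonicity of the subdifferential and the Cauchy--Schwarz inequality,
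\[
0\le\E\big([U][W]\big)\le[\sqrt b][\mu\sqrt b]-[\sqrt\alpha][\zeta\sqrt\alpha].
\]
In $L^2(\delta\rho;\R^2)$ define $\psi_i$ by $(1+\mu_i\gamma)\psi_i=(\sigma,\sqrt{\alpha_i\gamma})$. Then $\|\sqrt\gamma\psi_i\|^2=b_i$. Subtract the two defining equations and pair the result with $[\psi]$. By Cauchy--Schwarz again,
\[
\|[\psi]\|^2=[\sqrt\alpha][\zeta\sqrt\alpha]-\big\langle[\mu\sqrt\gamma\psi],[\sqrt\gamma\psi]\big\rangle\le[\sqrt\alpha][\zeta\sqrt\alpha]-[\sqrt b][\mu\sqrt b]\le0 .
\]
So $\psi_1=\psi_2$. This gives $\mu_1=\mu_2$ and $\alpha_1=\alpha_2$, and then $\zeta_1=\zeta_2$ and $b_1=b_2$. In particular, $\cI$ has a unique zero $(\nu_\star,\alpha_\star)$.\hfill$\square$

\section{Conclusion}

We obtained the exact large deviation rates of the MSE, the support recovery rates, the EER and the cosine similarity of the LASSO under left-correlated Gaussian designs. Unlike the limiting values, these rates can depend on individual eigenvalues and on a few very large entries of the estimate. We have not shown that $I$ is monotone on each side of $\alpha_\star$, nor that the two regimes of Proposition~\ref{p2} are separated by a single threshold. Exact exponents with correlated columns are not treated here.

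\section*{Appendix}

Here the constants $C$ do not depend on $\alpha$, $\nu$, $p$ or $q$. We write $\ell_\nu=\E|X|$, so that $c_\nu=\theta\ell_\nu-\E[UX_0]$.

\subsection*{Proof of Proposition~\ref{p1}}

Put $\mathcal R=J(p,q)+\alpha p/(2\sigma^2)-\frac12L(\alpha/\sigma^2)$. By \eqref{Jlow} with $a=(\alpha/\sigma^2,0)$, we have $\mathcal R\ge0$. By \eqref{gibbs} with $\psi=\varphi_b(u)e^{-\theta|x|/(2\sigma^2)}$, and by \eqref{onedim},
\[
h(\nu)\le\tfrac12\log(2\pi b)+\frac{v_\nu}{2b}+\frac{\theta\ell_\nu}{2\sigma^2}+C .
\]
Since $\Delta\le L(1)$ on $[0,1]$, it follows that on $\cM$
\begin{equation}\label{tail}
F+J-\Delta(d_\nu)-h(\nu)\ge\tfrac12L(\alpha/\sigma^2)+\mathcal R+\frac{\theta\ell_\nu}{2\sigma^2}-C .
\end{equation}
Conversely, let $\alpha\ge\E X_0^2$. Take $T$ uniform on $[-\theta,\theta]$ and independent of $X_0$, so that $c_\nu=d_\nu=0$. Take $(p,q)$ from the equality case of \eqref{Jlow} for the same $a$. Then $\mathcal R=0$ and $b=\sigma^2\delta\int\gamma\,d\rho$. This gives $I(\alpha)\le\frac12L(\alpha/\sigma^2)+C$, and the first claim follows.

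Now let $\kappa<\delta_+$ and $\alpha\to0$. On $\{X_0=0\}$ take $T$ uniform on $[-\theta,\theta]$, and on $\{X_0\ne0\}$ take $X=X_0+\sqrt\alpha Z$. Then $d_\nu=\kappa$ and $h(\nu)=\frac\kappa2\log\alpha+O(1)$. Any fixed $(p,q)$ with $J<\infty$ gives $I(\alpha)\le\frac\kappa2\log\frac1\alpha+C$.

Conversely, on $\cM$ we have $\E[X_0^2;X=0]\le\alpha$, so $d_\nu\ge\kappa-o(1)$. Since $v_\nu\ge\theta^2d_\nu$ and $|c_\nu|\le\theta\sqrt\alpha$, we get $F\ge-C$. Apply \eqref{gibbs} with $\psi=1$ on $\{x=0\}$ and $\psi=\varphi_\alpha(w)$ elsewhere. It gives $h(\nu)\le\frac12d_\nu\log\alpha+C$, which completes the proof.\hfill$\square$

\subsection*{Proof of Proposition~\ref{p2}}

For $\alpha>\alpha_\star$, let $\cM_\alpha$ be the compact set of minimizers of $\cI(\nu,\alpha')$ subject to $\alpha'\ge\alpha$. By Theorems~\ref{th1}(b) and~\ref{th2}, given $\MSE\ge\alpha$, the pair $(\nu_{\widehat\tv},\MSE)$ lies in any neighborhood of $\cM_\alpha$ with probability tending to one. Also $\MSE_R$ is a continuous function of $\nu_{\widehat\tv}$. For (b), it thus suffices to bound $\alpha_\nu$ uniformly over all the sets $\cM_\alpha$. For (a), by compactness and monotone convergence, it suffices to show that $\alpha_\nu=\alpha'$ on $\cM_\alpha$ when $\alpha$ is close to $\alpha_\star$.

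Both parts use the following modification. If $d_\nu>0$, let $\widetilde\nu$ keep $(X_0,U)$ and replace $|X|$ on $\{X\ne0\}$ by an independent exponential variable of mean $\ell_\nu/d_\nu$. This preserves $c_\nu$, $v_\nu$ and $d_\nu$. The exponential law uniquely maximizes entropy on $(0,\infty)$ for a given mean. So, by the chain rule,
\begin{equation}\label{expo}
h(\widetilde\nu)>h(\nu)\ \text{ unless }\widetilde\nu=\nu,\qquad\text{and}\qquad\alpha_{\widetilde\nu}\le2\E X_0^2+4\ell_\nu^2/d_\nu .
\end{equation}

\emph{Part (a).} Suppose the claim fails along a sequence $\alpha\downarrow\alpha_\star$, at points $(\nu,\alpha')\in\cM_\alpha$ with $\alpha_\nu<\alpha'$. Their rates tend to $0$ by \eqref{seg}, so they converge to $(\nu_\star,\alpha_\star)$. In particular $d_\nu$ and $\ell_\nu$ have positive limits. Since $\alpha_\nu<\alpha'$, mixing $\nu$ with a small amount of $\widetilde\nu$ keeps the point in $\cM$. Minimality, concavity of $h$ and \eqref{expo} then force $\nu=\widetilde\nu$. Passing to the limit, under $\nu_\star$ and given $X\ne0$, the variable $|X|$ is exponential and independent of $X_0$. But under $\nu_\star$ it has Gaussian tails given $X_0$, a contradiction.

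\emph{Part (b).} Let $\alpha\ge2+2\E X_0^2$, and let $(\nu,p,q)$ attain $I(\alpha)$. By \eqref{tail} and Proposition~\ref{p1}, $\mathcal R\le C$ and $\ell_\nu\le C$. Hence $|c_\nu|\le C$, and \eqref{gibbs} with $\psi=e^{-|x|}$ gives $h(\nu)\le C$.

Apply \eqref{Jlow} with $P_a=(1+\alpha\gamma/\sigma^2)(1+\sigma^2\gamma/b)$, and then with $P_a=1+K\alpha\gamma/\sigma^2$ for $K>1$. Since $L(Ky)-L(y)$ increases in $y$, we obtain
\[
2\mathcal R\ge L(\sigma^2/b)-1,\qquad 2\mathcal R\ge L(K/\sigma^2)-L(1/\sigma^2)-K\alpha p/\sigma^2 .
\]
The first bound gives $1/b\le C$. The second, with $K$ a large constant, gives $q/(pb)\le1/(\alpha p)\le C$. So, with $(\alpha,p,q)$ held fixed, $F$ is Lipschitz in $(c,v)$ on bounded sets, with a constant that does not depend on $\alpha$.

Next we bound $d_\nu$ from below, and we may assume $d_\nu<\delta_+/2$. Let $\nu'$ make $T$ uniform on $(\theta,\theta+1)$ and independent of $X_0$. Then $\alpha_{\nu'}\le\alpha$ and $h(\nu')=0$. Put $\nu_\epsilon=(1-\epsilon)\nu+\epsilon\nu'$, so that $(\nu_\epsilon,\alpha)\in\cM$. Then
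\[
h(\nu_\epsilon)=(1-\epsilon)h(\nu)+(1-\epsilon)\KL(\nu\|\nu_\epsilon)+\epsilon\KL(\nu'\|\nu_\epsilon)\ge h(\nu)-C\epsilon+\epsilon\log\frac1{d_\nu+\epsilon},
\]
where we applied the data processing inequality to the event $\{X\ne0\}$. For small $\epsilon$, the terms $F$ and $\Delta$ change by at most $C\epsilon$. Minimality and the limit $\epsilon\to0$ give $d_\nu\ge1/C$.

By \eqref{expo}, $\alpha_{\widetilde\nu}\le C_0$ for a constant $C_0\ge2+2\E X_0^2$. If $\alpha\ge C_0$, then $(\widetilde\nu,\alpha)\in\cM$, so $\nu=\widetilde\nu$ and $\alpha_\nu\le C_0$. For $\alpha<C_0$ the bound $\alpha_\nu\le C_0$ is trivial. Thus (b) holds with $\alpha_2=C_0+1$.\hfill$\square$

\subsection*{Proof of Proposition~\ref{p3}}

Let $\bSig=\Id$. We use standard Gaussian norm bounds and the restricted isometry property \cite{bddw}. There are $c_1,\epsilon,C>0$, independent of $\lambda$, such that the following holds with probability at least $1-e^{-c_1n}$: $\|\Am\|\le C$, $\|\yv\|^2\le Cn$, and $\|\xv\|\le C\|\Am\xv\|$ for all $\epsilon n$-sparse $\xv$. Comparison with $\xv=0$ in \eqref{lasso} gives $\|\widehat\rv\|\le\|\yv\|$. The support size $s$ of $\widehat\xv$ then satisfies $\theta^2s\le\|\Am^T\widehat\rv\|^2\le C^3n$. For large $\lambda$ we get $s\le\epsilon n$, and so $\|\widehat\xv\|\le2C\|\yv\|$. Thus $\MSE\le\alpha_3$ for a constant $\alpha_3\ge\E X_0^2$ that is independent of $\lambda$. By the lower bound of the LDP, $I\ge c_1$ on $(\alpha_3,\infty)$.

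Let $\bSig=\Id+\mathbf 1\mathbf 1^T$. Now $a_2>0$ on $\mathcal A$, so \eqref{J} gives $J(\delta,q)=0$ for every $q\ge\delta$. Fix such a $q$ and take $p=\delta$. Put $y=\alpha\delta/\E X_0^2$ and
\[
T=yX_0\mathbf 1_{\{|X_0|\le\sqrt\theta\}}+\sqrt b\,Z_\theta,
\]
where $Z_\theta$ is $Z$ conditioned on $|Z|\le\sqrt\theta$. For large $\theta$ we have $|T|<\theta$, so $d_\nu=0$ and $\alpha_\nu=\E X_0^2\le\alpha$. As $\theta\to\infty$,
\[
c_\nu\to-\alpha\delta,\qquad v_\nu\to y^2\E X_0^2+b,\qquad h(\nu)\to\tfrac12\log(2\pi eb).
\]
Substituting in \eqref{cI} and using $\alpha q\le b$ gives $\limsup_{\lambda\to\infty}I(\alpha)\le y^2\E X_0^2/(2b)$. This tends to $0$ as $q\to\infty$.\hfill$\square$

\end{document}
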